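\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{claim}{Claim}
\newcommand{\E}{\mathbf{E}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Time-adaptive testing of random number generators\\ beyond the exponent $1-h$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider statistical testing of a random number generator when there is time to examine only $n$ of its output bits. Ryabko showed that, for a stationary ergodic source of entropy $h$, the p-value of the most powerful test on the first $n$ bits decreases with exponent $1-h$, and that one test attains this exponent for all such sources. We let the test choose its $n$ bits, one after another, among the first $Kn$ bits, where $1\le K\le\infty$, and we find the optimal exponent for every $K$ and every stationary ergodic source.

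The exponent is $1-h_K$, where $h_K\le h$ is the least entropy per bit of an adaptively read sample. A single deterministic test, working in linear time, attains it with probability 1, without any mixing assumption. No test has a larger lower limit, even if it is designed for a known source. For $K=1$ this is Ryabko's exponent. For every $K>1$ it is strictly larger for all positively correlated binary Markov chains, and it can be $K$ times larger. Positions fixed in advance cannot guarantee any gain.
\end{abstract}

\section{Introduction}

A random number generator (RNG) is meant to produce independent fair bits. In practice this is checked with batteries of statistical tests, such as TestU01 \cite{LS} or the NIST suite \cite{NIST}. The time spent by a test grows with the number of bits that it processes. It is therefore natural to ask how much evidence against a faulty generator one processed bit can give.

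Ryabko \cite{R20} answered this question for tests applied to an initial segment of the output; see also \cite{R19,R22}. He showed that for a stationary ergodic source $\nu$ with entropy $h(\nu)$, with probability 1,
\begin{equation}\label{ryabko}
\lim_{n\to\infty}-\frac1n\log\pi(x_1\dots x_n)=1-h(\nu).
\end{equation}
Here $\pi$ is the p-value either of the Neyman--Pearson test for $\nu$, or of a test built from a universal code, which does not depend on $\nu$. On this theorem he based time-adaptive testing, in which a short preliminary stage selects promising tests and a final stage applies them to new data. His later paper \cite{R24} studies batteries by the methods of algorithmic information theory.

A test which has time for $n$ bits need not take the first $n$. The output is often stored in a file, and many generators can jump ahead. Suppose, for instance, that each bit repeats the previous one with probability slightly above $1/2$. If $x_1\ne x_3$, then $x_2$ is a fair bit under both hypotheses, and there is no point in reading it. A test which reads the odd positions, and reads an even position only when its neighbours agree, skips almost a quarter of the bits and loses nothing.

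In this paper we solve the general problem. The test may choose $n$ bits adaptively among the first $Kn$. We show that the optimal exponent is $1-h_K(\nu)$, for an entropy $h_K$ defined below, and we construct one test which attains it for all stationary ergodic sources. The case $K=1$ gives the exponent in (\ref{ryabko}). The gain for $K>1$ is a gain per examined bit; per generated bit, $1-h$ cannot be exceeded.

A universal code is no longer enough, because the test has to learn where to look. It can try each way of reading on only a vanishing part of the data, the ergodic theorem gives no rate of convergence, and a test of an RNG should not need random numbers of its own. We overcome this by placing the preliminary stage on an explicit sparse set which is representative for all stationary sources at once. The theorems are stated in Section 2, the test and examples are given in Section 3, and the proofs are in the appendices.

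To our knowledge the result is new, but it has relatives. The limit in (\ref{ryabko}) is one half of Bahadur's exact slope \cite{Ba}. For i.i.d.\ data and arbitrary composite null hypotheses the optimal slope was recently found by Ram and Ramdas \cite{RR} and by Degenne and Serr\'e \cite{DS}. Adaptive choice of observations goes back to Chernoff \cite{Ch}. With independent observations it does not beat the best fixed design for a known alternative \cite{Ha,DS}. With dependent observations it has been studied in Gaussian and Markov models \cite{CLS,KS,THP}, where it is known that it can help. The reading rules used here are those of Kolmogorov--Loveland randomness, see \cite{MM}.

\section{Hypothesis testing and p-values under adaptive reading}

\subsection{Notation}

The generator produces a binary sequence $x=x_1x_2\dots$. The hypothesis $H_0$ says that $x$ has the uniform distribution $\mu$. Under the alternative, $x$ has an unknown stationary ergodic distribution $\nu$. We write $T$ for the shift, $\E$ for expectation under $\nu$, $H$ for Shannon entropy, and $h=h(\nu)$ for the entropy per letter \cite{CT}. Logarithms are to base 2, and $\|P-P'\|=\frac12\sum_u|P(u)-P'(u)|$.

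A \emph{reading rule} $\sigma$ is a finite binary decision tree. Each internal node is labelled by a position, and no position occurs twice on a path. The rule reads the bit at the position shown, moves to the corresponding child, and stops at a leaf. We identify this leaf with the word $\sigma(x)$ of the bits read, and denote its length by $|\sigma(x)|$. Under $H_0$ a leaf $y$ has probability $2^{-|y|}$. Let $\cR(n,N)$ be the set of rules which read at most $n$ bits, all at positions not exceeding $N$.

\subsection{The p-value of an adaptive test}

Fix $K\in[1,\infty]$. A \emph{test of reach $K$} consists of a rule $\sigma_n\in\cR(n,Kn)$ and a real statistic $\tau_n(x)$, depending only on $\sigma_n(x)$, for each $n$. The rules for different $n$ need not be related. We put
\begin{equation}\label{pval}
\pi_n(x)=\mu\{x':\tau_n(x')\ge\tau_n(x)\},\qquad \gamma_n(x)=-\frac1n\log\pi_n(x).
\end{equation}
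The inequality is non-strict, as in \cite{R19}. Hence $\mu\{\pi_n\le\alpha\}\le\alpha$ and $0\le\gamma_n\le1$.

The tests of reach 1 are exactly the statistics of $x_1\dots x_n$. The decimation test of \cite{R20}, which keeps every second bit, has reach 2. For $K=\infty$ the positions are unrestricted.

\subsection{The p-value and adaptive entropy}

We define the \emph{adaptive entropy}
\begin{equation}\label{hK}
h_K(\nu)=\lim_{n\to\infty}\frac1n\inf\bigl\{H(\sigma(x)):\ \sigma\in\cR(n,Kn)\text{ always reads exactly $n$ bits}\bigr\},
\end{equation}
and write $e_K=1-h_K(\nu)$. The limit exists (see Appendix 1), and $h_1(\nu)=h(\nu)$.

\begin{theorem}\label{main}
Let $1\le K\le\infty$.

i) For every stationary ergodic $\nu$ and every test of reach $K$, which may depend on $\nu$, with probability 1
\[
\liminf_{n\to\infty}-\frac1n\log\pi_n(x)\le 1-h_K(\nu).
\]

ii) There is a deterministic test of reach $K$, whose statistic is computed in $O(n)$ operations, such that for every stationary ergodic $\nu$, with probability 1
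\[
\lim_{n\to\infty}-\frac1n\log\pi_n(x)=\lim_{n\to\infty}\frac{\tau_n(x)}n=1-h_K(\nu).
\]
\end{theorem}

The test in ii) is one infinite procedure, which need not know $n$ in advance. It may reject $H_0$ at level $\alpha$ as soon as $\tau_n\ge\log(1/\alpha)$, see Claim~\ref{level}. Thus, for $\nu\ne\mu$ and $\alpha\to0$, it almost surely rejects after reading $(1+o(1))\log(1/\alpha)/(1-h_K(\nu))$ bits.

The next theorem compares the new exponent with $1-h$. It also shows that the lower limit in i) cannot in general be replaced by the upper limit. Extend $\nu$ to two-sided sequences, and let $\eta(x)$ be the entropy of the conditional distribution of $x_0$ given the values of all other bits. The mean of $\eta$ is the erasure entropy of \cite{VW}.

\begin{theorem}\label{gain}
Let $\nu$ be stationary and ergodic.

i) $e_K$ is nondecreasing in $K$, and $1-h\le e_K\le K(1-h)$ for finite $K$.

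ii) If each rule $\sigma_n$ of a test reads a fixed set of positions, and $\liminf\gamma_n\ge g$ with probability 1, then $g\le1-h$.

iii) Let $R\ge2$ be an integer, and let $C$ be an event of positive probability determined by the bits $x_i$ with $0<|i|<R$. Put $\theta=\nu(C)/R$ and $\bar\eta=\E(\eta\mid C)$. Then
\begin{equation}\label{erase}
e_K\ge\frac{1-h-\theta(1-\bar\eta)}{\max(1-\theta,\,1/K)}.
\end{equation}
In particular, if $\nu\{\eta>h\}>0$, then $e_K>1-h$ for every $K>1$.

iv) There are a stationary ergodic source with $e_\infty\le4/7$ and a test of reach $\infty$ for which $\limsup\gamma_n=1$ with probability 1.
\end{theorem}

\section{The time-adaptive test and examples}

\subsection{Batteries of reading rules}

Let $m\le L$. Our battery consists of all rules $\rho$ which read exactly $m$ bits of a block of $L$ bits. For a distribution $P$ on $\{0,1\}^L$, let $\rho P$ be the distribution of the word read by $\rho$. Put
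\begin{equation}\label{phi}
\varphi(P)=1-\frac1m\min_\rho H(\rho P)\in[0,1].
\end{equation}
Let $\rho$ attain the minimum, with ties broken in a fixed way, and let $Q(y)=\frac12\bigl((\rho P)(y)+2^{-m}\bigr)$. We call $\rho$ and $Q$ the rule and the code \emph{fitted to} $P$. The \emph{score} of a block $u$ is
\[
m+\log Q(\rho(u))\in[-1,m].
\]
It is the number of bits saved by the code, as in the compression test of \cite{R20}.

The best rule is found by dynamic programming over the at most $3^L$ partial assignments $v$ of the block. If $v$ fixes $m$ bits, its cost is $-P(v)\log P(v)$. If it fixes fewer, its cost is the minimum, over the free positions, of the sum of the costs of the two extensions. This takes $O(L6^L)$ operations, including the computation of all $P(v)$.

\subsection{The scheme of the test}

The test works in rounds $k=4,5,\dots$. Round $k$ has the parameters
\[
p=p_k=\text{the least prime}\ge k^2,\qquad m=m_k=\Bigl\lfloor\sqrt{\tfrac12\log k}\Bigr\rfloor,\qquad L=L_k=\lfloor m\min(K,m)\rfloor .
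\]
Thus $k^2\le p\le2k^2$, $m\le L\le m^2$ and $2^L\le\sqrt k$. The round uses the next $N_k=p^2L$ positions of $x$. This segment is cut into $p^2$ blocks of length $L$, numbered $0,\dots,p^2-1$.

At the \emph{preliminary stage} we read in full the $p$ blocks with numbers
\begin{equation}\label{sidon}
ap+(a^2\bmod p),\qquad a=0,\dots,p-1 .
\end{equation}
Let $\hat P_k$ be their empirical distribution, and let $\rho_k$ and $Q_k$ be fitted to $\hat P_k$. At the \emph{final stage} we apply $\rho_k$ to each of the other $p^2-p$ blocks, and denote the sum of their scores by $S_k$.

The round reads $n_k=pL+(p^2-p)m$ bits. Given $n$, we carry out the rounds $4,\dots,k(n)$, where $k(n)$ is the largest $k$ with $n_4+\dots+n_k\le n$, and put
\[
\tau_n=S_4+\dots+S_{k(n)} .
\]
If $n<n_4$, we read nothing and put $\tau_n=0$.

Since $N_k\le Kp^2m\le Kn_k$, the test has reach $K$. Finding $p_k$, $\rho_k$ and $Q_k$ takes $o(n_k)$ operations. So the total time is $O(n)$, if access to a bit and an arithmetic operation (including a logarithm) have unit cost.

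\begin{claim}\label{level}
We have $\pi_n\le2^{-\tau_n}$. The test which rejects $H_0$ as soon as $\tau_n\ge\log(1/\alpha)$ has significance level at most $\alpha$.
\end{claim}

Indeed, assume $H_0$ and condition on the earlier rounds and on the preliminary stage of round $k$. The words $y$ read at the final stage are then independent and uniform on $\{0,1\}^m$, so each factor $2^mQ_k(y)$ has mean 1. Hence $2^{S_4+\dots+S_k}$ is a nonnegative martingale with mean 1. The two statements follow from Markov's inequality and from the maximal inequality for such martingales.

\emph{Comment.} Suppose that examining a bit takes one unit of time and generating a bit takes $c$ units. For finite $K$ the exponent per unit of time is then $e_K/(1+cK)$. If $e_K>1-h$, it exceeds the value $(1-h)/(1+c)$ given by (\ref{ryabko}) for all small $c$. If moreover $e_K=K(1-h)$, it does so for every $c$.

\subsection{Examples}

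\emph{Independent bits.} For an i.i.d.\ source, each bit read has conditional entropy $h$. So $e_K=1-h$ for all $K$.

\emph{Markov chains.} Let the transitions $0\to1$ and $1\to0$ have probabilities $a$ and $b$, say $0<a\le b<1$. The stationary odds of a 1 are $a/b$. Given $x_{-1}\ne x_1$ and all bits other than $x_0$, the odds of $x_0=1$ are $(1-b)/(1-a)$. Suppose that the chain is positively correlated, that is, $a+b<1$. Then $b(1-b)-a(1-a)=(b-a)(1-a-b)\ge0$, so
\[
\frac ab\le\frac{1-b}{1-a}\le1 .
\]
Hence $\eta\ge H(x_0)>h$ on the event $C=\{x_{-1}\ne x_1\}$, and $e_K>1-h$ for every $K>1$.

For a symmetric chain, $a=b\in(0,1)$, take the same $C$ and $R=2$. Then $\theta=a(1-a)$ and $\bar\eta=1$. The bound (\ref{erase}) meets the upper bound of Theorem~\ref{gain}~i), and
\[
e_K=K(1-h)\qquad\text{for }1\le K\le\frac1{1-a(1-a)} .
\]
For weak correlation the right end of this range is close to $4/3$.

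\emph{Mixed generators.} In the experiments of \cite{R20}, every $D$-th output of a good generator is replaced by an output of a bad one. To model this, let the positions in a uniformly chosen residue class modulo $D$ carry a stationary ergodic source $\beta$, and let the other bits be independent and fair. The resulting source $\nu$ is the average of $D$ shifts of a $T^D$-ergodic measure. So it is stationary and ergodic, and $1-h(\nu)=(1-h(\beta))/D$.

Let $K\le D$. Consider the test which reads the bits $x_D,x_{2D},\dots$ up to position $Kn$ and applies to them the test of Theorem~\ref{main}~ii) with reach 1. With probability at least $1/D$ it has $\gamma_n\to K(1-h(\beta))/D$. Theorem~\ref{main}~i) and Theorem~\ref{gain}~i) now give
\[
e_K=K(1-h(\nu))\qquad\text{for }1\le K\le D .
\]
The test of Section 3.2 attains this value with probability 1, without knowing $D$, the residue class or $\beta$. If $h(\beta)=0$ and $K=D$, the exponent rises from $1/D$ to 1.

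\section{Conclusion}

When the number of examined bits is what is limited, the best exponent of the p-value is $1-h_K$, and a scheme with a preliminary and a final stage attains it for every stationary ergodic source. The results are asymptotic. The parameters of the scheme were chosen to keep the proofs short, and we have made no experiments.

Two questions remain open. We do not know a closed formula for $h_K$ of a general Markov chain. We also do not know whether the lower limit in Theorem~\ref{main}~i) can be replaced by the upper limit when $1<K<\infty$.

\section{Appendix 1. Properties of reading rules}

Define the \emph{gain} of a rule by
\[
G(\sigma)=\E|\sigma(x)|-H(\sigma(x)).
\]
It is the Kullback--Leibler divergence of the distribution of $\sigma(x)$ under $\nu$ from its distribution under $\mu$. We use three properties.

\begin{itemize}
\item[(a)] Reading further bits does not decrease the gain, since a bit adds at most 1 to the entropy. Cutting a rule at depth $n$ does not increase the entropy, so it decreases the gain by at most $\E(|\sigma(x)|-n)^+$.
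\item[(b)] Shifting all labels does not change the gain. If rules with disjoint sets of labels are run in turn, the gain is at least the sum of their gains, by subadditivity of entropy.
\item[(c)] If an event $A$ is determined by $\sigma(x)$, then $G(\sigma)\ge\nu(A)\log(1/\mu(A))-1$, by the data processing inequality.
\end{itemize}

Let $G_n$ be the supremum of the gain over $\cR(n,Kn)$. By (a), $n-G_n$ is the infimum in (\ref{hK}). By (b), $G_{n+n'}\ge G_n+G_{n'}$. Fekete's lemma shows that the limit (\ref{hK}) exists and that
\begin{equation}\label{fekete}
G(\sigma)\le n\,e_K\qquad\text{for all }\sigma\in\cR(n,Kn).
\end{equation}
The first lemma replaces the maximal number of bits read by the mean number.

\begin{lemma}\label{mean}
If the labels of $\sigma$ do not exceed an integer $N$, then $G(\sigma)\le e_K\max(\E|\sigma(x)|,\,N/K)$.
\end{lemma}

\begin{proof}
Put $f(x)=|\sigma(x)|$. Run in turn the $MN$ copies of $\sigma$ shifted by $s(MN+1)+iN$, where $0\le s<N$ and $0\le i<M$. Their sets of labels are disjoint and lie in $[1,N(MN+1)]$.

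As $M\to\infty$, the averages $M^{-1}\sum_{i<M}f\circ T^{iN}$ converge in $L^1$ to a $T^N$-invariant function $f^*$. So the total number of bits read, divided by $MN$, converges in $L^1$ to $N^{-1}\sum_{s<N}f^*\circ T^s$. This function is $T$-invariant, and therefore equals $\E f$.

Take $c>\max(\E f,N/K)$ and cut the combined rule at depth $n=\lceil cMN\rceil$. For large $M$ the result belongs to $\cR(n,Kn)$. By (a), (b) and (\ref{fekete}), $MN\,G(\sigma)-o(M)\le ne_K$. Hence $G(\sigma)\le ce_K$.
\end{proof}

\begin{lemma}\label{plug}
Let $\|P-P'\|\le\delta$, and let $\rho$ and $Q$ be fitted to $P'$. Let $s$ be the mean score of a block with distribution $P$. Then
\[
|s/m-\varphi(P')|\le2\delta+1/m,\qquad|\varphi(P)-\varphi(P')|\le2\delta+1/m .
\]
\end{lemma}

\begin{proof}
Since $Q\ge\frac12\rho P'$, the mean score under $P'$ lies between $m\varphi(P')-1$ and $m\varphi(P')$. The score ranges over an interval of length $m+1\le2m$. This gives the first inequality. Entropy is at most the mean code length, so $\varphi(P)\ge s/m\ge\varphi(P')-2\delta-1/m$. Exchanging $P$ and $P'$ gives the second inequality.
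\end{proof}

Let $P_k$ be the empirical distribution of all $p_k^2$ blocks of round $k$, and put $\delta_k=\|\hat P_k-P_k\|$. The next lemma says that the preliminary sample represents its segment, however slowly the source mixes. The set (\ref{sidon}) is a variant of the Sidon set of Erd\H{o}s and Tur\'an \cite{ET}. Comparing sparse and full averages through their Fourier transforms is a standard method of ergodic theory, see \cite{Bo}.

\begin{lemma}\label{sample}
For every stationary source, $\E\,\delta_k^2=O(k^{-3/2}\log^4k)$ with an absolute constant. In particular, $\sum_k\E\,\delta_k^2<\infty$, and $\delta_k\to0$ with probability 1.
\end{lemma}

\begin{proof}
Let $\omega$ be a primitive $p$-th root of unity and let $|z|=1$. For $0\le r<p$ we have
\[
z^r=\sum_{j=0}^{p-1}c_j(z)\,\omega^{jr},\qquad\text{where}\quad c_j(z)=\frac1p\sum_{t=0}^{p-1}(z\omega^{-j})^t .
\]
Since $|c_j(z)|\le\min\bigl(1,2/(p|z-\omega^j|)\bigr)$, we have $\sum_j|c_j(z)|=O(\log p)$ uniformly in $z$. Applying the expansion to $z$ and to $z^p$ gives
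\[
\frac1p\sum_{a=0}^{p-1}z^{ap+(a^2\bmod p)}=\sum_{j,l}c_j(z)\,c_l(z^p)\,\frac1p\sum_{a=0}^{p-1}\omega^{ja^2+la}.
\]
The terms with $j=0$ add up to $c_0(z)c_0(z^p)=p^{-2}\sum_{t<p^2}z^t$. For $j\ne0$ the sum over $a$ is a Gauss sum of modulus $\sqrt p$. Therefore the polynomial
\[
\Delta(z)=\frac1p\sum_{a=0}^{p-1}z^{ap+(a^2\bmod p)}-\frac1{p^2}\sum_{t=0}^{p^2-1}z^t
\]
satisfies $\max_{|z|=1}|\Delta(z)|^2=O(p^{-1}\log^4p)$.

Fix $u\in\{0,1\}^L$. The indicators that successive blocks equal $u$ form a stationary sequence. Its uncentred spectral measure $\lambda_u$ has total mass $\nu(u)$, so
\[
\E\bigl(\hat P_k(u)-P_k(u)\bigr)^2=\int|\Delta|^2\,d\lambda_u\le\nu(u)\max|\Delta|^2 .
\]
By the Cauchy--Schwarz inequality, $\E\,\delta_k^2\le2^L\max|\Delta|^2$. It remains to use $2^L\le\sqrt k$ and $k^2\le p\le2k^2$.
\end{proof}

\section{Appendix 2. Proofs}

\emph{Proof of Theorem \ref{main} i).} Suppose that the statement fails. Then for some $g>e_K$ and some $n_0$ the event
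\[
B=\{x:\ \pi_n(x)\le2^{-gn}\text{ for all }n\ge n_0\}
\]
has positive probability. We show that a bounded number of extra bits suffices to find, with high probability, a shift of $x$ which lies in $B$.

Fix $\eps\in(0,1)$. By the martingale convergence theorem there is a word $u$ of positive probability such that $\nu(B\mid x\text{ begins with }u)>1-\eps$. Let $t_1<t_2<\cdots$ be the numbers $t\ge0$ for which $T^tx$ begins with $u$. By the ergodic theorem, the fraction of indices $i\le I$ with $T^{t_i}x\in B$ tends almost surely to this conditional probability as $I\to\infty$. Taking expectations, we find an $i$ with $\nu\{T^{t_i}x\in B\}>1-\eps$. Choose an integer $M$ such that
\[
\nu\{t_i+|u|\le M,\ T^{t_i}x\in B\}>1-\eps .
\]

For $n\ge n_0$ consider the following rule. It reads $x_1\dots x_M$. If $t_i+|u|\le M$, it then runs $\sigma_n$ on $T^{t_i}x$, without reading known bits again. This rule belongs to $\cR(n+M,K(n+M))$, and it determines the event
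\[
A=\{t_i+|u|\le M,\ \pi_n(T^{t_i}x)\le2^{-gn}\}.
\]
We have $\nu(A)>1-\eps$. A union bound over the values of $t_i$ gives $\mu(A)\le(M+1)2^{-gn}$. By (c) and (\ref{fekete}), for large $n$,
\[
(n+M)e_K\ge(1-\eps)\bigl(gn-\log(M+1)\bigr)-1 .
\]
Letting $n\to\infty$ and then $\eps\to0$, we get $e_K\ge g$, a contradiction. \qed

\medskip
\emph{Proof of Theorem \ref{main} ii).} We use the test of Section 3.2. Write $\varphi_k$ for the function (\ref{phi}) with parameters $m_k,L_k$, and put
\[
w_k=p_k^2m_k,\qquad W_k=\sum_{j=4}^kw_j,\qquad A_k=\frac1{W_k}\sum_{j=4}^kw_j\,\varphi_j(P_j).
\]
We have $n_k\sim w_k$ and $w_{k+1}=o(W_k)$, so $n\sim W_{k(n)}$.

\medskip
\emph{Step 1: reduction to $A_k$.} Let $P'_k$ be the empirical distribution of the blocks of the final stage. Then $\|P'_k-P_k\|\le1/p_k$, and Lemma~\ref{plug} gives
\begin{equation}\label{score}
|S_k/w_k-\varphi_k(\hat P_k)|\le2\delta_k+o(1),\qquad|\varphi_k(\hat P_k)-\varphi_k(P_k)|\le2\delta_k+o(1),
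\end{equation}
with non-random terms $o(1)$. By Lemma~\ref{sample}, almost surely $\tau_n/n=A_{k(n)}+o(1)$. By Claim~\ref{level}, $\gamma_n\ge\tau_n/n$.

For the opposite bound, consider the sequences $x'$ which in each round have the same preliminary blocks as $x$, and yield at the final stage the same words as $x$, up to order. They satisfy $\tau_n(x')=\tau_n(x)$. By the usual lower bound for the size of a type class \cite{CT}, round $k$ contributes to their $\mu$-probability a factor of at least
\[
2^{-pL}\,(p^2)^{-2^m}\,2^{-(p^2-p)(m-H(\rho_kP'_k))}.
\]
Here $m-H(\rho_kP'_k)\le m\varphi_k(P'_k)$ and $pL+2^{m+1}\log p=o(w_k)$. By Lemma~\ref{plug}, the factor is at least $2^{-w_k(\varphi_k(P_k)+o(1))}$. Hence $\gamma_n\le A_{k(n)}+o(1)$. It remains to prove that $A_k\to e_K$ almost surely.

\medskip
\emph{Step 2: the lower bound.} Fix a rule $\sigma$ which reads exactly $r$ bits and whose largest label is $\ell\le Kr$. Let $q$ be the average of the distribution of $\sigma(x)$ and the uniform distribution on $\{0,1\}^r$. The function $f(x)=r+\log q(\sigma(x))$ is bounded, and $\E f\ge G(\sigma)-1$.

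In round $k$ put $J=\lfloor L/\ell\rfloor-1$ and $J'=\lfloor m/r\rfloor-2$. For large $k$ we have $L\ge m\ell/r-1$, and so $1\le J'\le J$. Choose $s\in\{0,\dots,\ell-1\}$ and a set of $J'$ indices $i\in\{0,\dots,J-1\}$. Inside a block, run $\sigma$ with the shifts $s+i\ell$, and then read further bits up to a total of $m$. This is a rule of the battery. Coding its output by $J'$ copies of $q$, and the further bits uniformly, we see that $m\varphi_k(P_k)$ is at least the mean of $\sum_if\circ T^{s+i\ell}$ under $P_k$.

Now average over all choices of $s$ and of the set. Each shift in $[0,J\ell)$ is used equally often, $J\ell\ge L-2\ell$, and $J'/m\to1/r$. Therefore
\[
\varphi_k(P_k)\ge\bar f_k/r-o(1),
\]
where $\bar f_k$ is the average of $f(T^tx)$ over those $t$ for which $t+1$ lies in the $k$-th segment.

By the ergodic theorem, the averages of the $\bar f_k$ with weights $N_k$ tend to $\E f$ almost surely. The same holds with the weights $w_k=N_km_k/L_k$. For finite $K$ this is because $m_k/L_k\to1/K$. For $K=\infty$ it follows by Abel summation, since $m_k/L_k=1/m_k$ is nonincreasing and $W_k\to\infty$. Thus $\liminf A_k\ge(G(\sigma)-1)/r$. Taking a sequence of rules with $r\to\infty$ and $G(\sigma)/r\to e_K$, we obtain $\liminf A_k\ge e_K$ almost surely.

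\medskip
\emph{Step 3: the upper bound for $K=\infty$.} Fix $\eps>0$, and let $F_k=\{\varphi_k(\hat P_k)\ge e_\infty+\eps\}$. Consider the rule which carries out the preliminary stage of round $k$, and carries out the final stage only on $F_k$. Coding the preliminary bits uniformly and the final words by $Q_k$ shows that its gain is at least $\E(S_k1_{F_k})$. By Lemma~\ref{mean},
\[
\E(S_k1_{F_k})\le e_\infty\bigl(pL+\nu(F_k)w_k\bigr).
\]
Together with (\ref{score}) this gives $(\eps-o(1))\nu(F_k)\le m/p+2\E(\delta_k1_{F_k})$. Since $2\delta_k\le\eps/2+2\delta_k^2/\eps$, we get $\nu(F_k)=O(m_k/p_k+\E\,\delta_k^2)$, which is summable. By the Borel--Cantelli lemma and (\ref{score}), almost surely $\limsup\varphi_k(P_k)\le e_\infty+\eps$. Hence $\limsup A_k\le e_\infty$.

\medskip
\emph{Step 4: the upper bound for finite $K$.} The idea is that one rule can find and use favourable segments of all lengths at once. Fix $\eps\in(0,1)$. Choose $k_1$ so large that $1/m_k\le\eps$ and $m_k/L_k\le1/K+\eps$ for all $k\ge k_1$, and
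\begin{equation}\label{k1}
\sum_{k\ge k_1}L_kk^{-2}\le\eps,\qquad\sum_{k\ge k_1}2N_k\sqrt k\,\exp(-\eps^2k/3)\le\eps .
\end{equation}

A \emph{window} $I$ of order $k\ge k_1$ is an interval of $N_k$ positions, cut into $p_k^2$ blocks of length $L_k$. Let $P_I$ be the empirical distribution of these blocks, and call $N_k\varphi_k(P_I)$ the \emph{value} of $I$. Let $\Psi_N(x)$ be the largest total value of a family of disjoint windows in $[1,N]$. Then
\[
0\le\Psi_N\le N,\qquad\Psi_{N+N'}(x)\ge\Psi_N(x)+\Psi_{N'}(T^Nx).
\]
Kingman's theorem \cite{Ki} says that for such a sequence and an ergodic $\nu$, almost surely $\Psi_N/N\to\psi$, where $\psi=\lim\E\Psi_N/N$. The segments of the rounds $k\ge k_1$ are disjoint windows, and $w_k\sim N_k/K$. Hence $\limsup A_k\le\psi$ almost surely. We shall show that $\psi\le e_K+12K\eps$.

Fix $N$. For each $k\ge k_1$ with $N_k\le N$, give each interval of length $L_k$ in $[1,N]$ a $k$-mark with probability $k^{-2}$. The marks are independent of each other and of $x$. Let $Z$ be the number of positions covered by marked intervals. By (\ref{k1}), the mean of $Z$ is at most $\eps N$. For a window $I$ of order $k$ in $[1,N]$, let $\tilde P_I$ be the empirical distribution of its $k$-marked blocks (uniform if there are none). Call $I$ \emph{bad} if $\|\tilde P_I-P_I\|>\eps$.

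Fix $x$ and put $\Lambda=p_k^2/k^2\ge k^2$. The number of $k$-marked blocks of $I$ equal to a given word $u$ is binomial with mean $\Lambda P_I(u)$. By Bernstein's inequality, it deviates from this mean by more than $\eps2^{-L_k}\Lambda$ with probability at most
\[
2\exp(-\eps^24^{-L_k}\Lambda/3)\le2\exp(-\eps^2k/3).
\]
If no word has such a deviation, the vector of counts divided by $\Lambda$ is within $\eps$ of $P_I$ in the $\ell^1$ norm. Normalising it moves it by at most $\eps$, so $I$ is not bad. Thus $I$ is bad with probability at most $2\sqrt k\exp(-\eps^2k/3)$. By (\ref{k1}), the sum $V$ of the lengths of all bad windows has mean at most $\eps N$.

For fixed marks, define a rule as follows. It reads the $Z$ marked positions. It chooses a family $\mathcal F$ of disjoint windows in $[1,N]$ with the largest estimated value $\sum_{I\in\mathcal F}N_k\varphi_k(\tilde P_I)$, where $k$ is the order of $I$. To every block of every $I\in\mathcal F$ it then applies the rule fitted to $\tilde P_I$, without reading known bits again. Let $S$ be the total score of these blocks.

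By Lemma~\ref{plug}, the estimated value of $\mathcal F$ is at least $\Psi_N-3\eps N-V$. Recall that $N_k/K\le w_k\le N_k$. If $I\in\mathcal F$ is not bad, the same lemma shows that its score is at least $N_k\varphi_k(\tilde P_I)/K-3\eps N_k$. If $I$ is bad, its score is at least $-N_k\ge N_k\varphi_k(\tilde P_I)/K-2N_k$. Hence
\begin{equation}\label{S}
S\ge\Psi_N/K-6\eps N-3V .
\end{equation}

Let $Y=\sum_{I\in\mathcal F}w_k\le N/K+\eps N$ be the total length of the words produced by the fitted rules. The number of bits actually read lies between $Y$ and $Y+Z$. The marked bits and these words determine the leaf. Coding the marked bits uniformly and the words by the fitted codes, we see that the entropy of the leaf is at most $Z+\E(Y-S)$. So the gain is at least $\E S-Z$, and Lemma~\ref{mean} gives
\[
\E S-Z\le e_K(N/K+\eps N+Z).
\]
Average this inequality over the marks and use (\ref{S}) and $e_K\le1$. We obtain $\E\Psi_N/K\le e_KN/K+12\eps N$, whence $\psi\le e_K+12K\eps$. Since $\eps$ is arbitrary, $\limsup A_k\le e_K$ almost surely. \qed

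\medskip
\emph{Proof of Theorem \ref{gain}.} i) The set $\cR(n,Kn)$ grows with $K$, and $e_1=1-h$. By (a), a rule in this set gains no more than the rule which reads all of the first $N=\lfloor Kn\rfloor$ bits. That gain is $N-H(x_1\dots x_N)\le Kn(1-h)$.

\smallskip
ii) The entropy of a bit given any fixed set of earlier bits is at least $h$. By the chain rule, $G(\sigma_n)\le n(1-h)$. For $g'<g$ the event $\{\pi_n\le2^{-g'n}\}$ has $\mu$-probability at most $2^{-g'n}$, and its $\nu$-probability tends to 1. So (c) gives $g'\le1-h$.

\smallskip
iii) Let $N=(J+1)R-1$. Read all positions in $[1,N]$ which are not multiples of $R$. Then, for $j=1,\dots,J$, read $x_{jR}$ unless $T^{jR}x\in C$. The mean number of bits read is $N-J\nu(C)$.

The bits of the first pass determine the set of omitted positions. Condition on their values and apply the chain rule to the omitted bits. Each term can only decrease if we condition on all other bits of $x$. So the conditional entropy of $x_1\dots x_N$ given the leaf is at least $J\nu(C)\bar\eta$, and the gain is at least
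\[
N-J\nu(C)-H(x_1\dots x_N)+J\nu(C)\bar\eta .
\]
Apply Lemma~\ref{mean}, divide by $N$ and let $J\to\infty$. This gives (\ref{erase}).

If $\nu\{\eta>h\}>0$, the martingale convergence theorem gives an event $C$, determined by finitely many bits other than $x_0$, with $\bar\eta>h$. Given $K>1$, take $R$ so large that these bits have $|i|<R$ and that $1-\theta\ge1/K$. The right side of (\ref{erase}) then exceeds $1-h$.

\smallskip
iv) For each $j\ge1$, declare each interval of $4^j$ integers \emph{active} with probability $32^{-j}$, independently. Put $x_t=0$ if $t$ lies in an active interval, and let $x_t$ be an independent fair bit otherwise. This source is a stationary function of an i.i.d.\ process, so it is mixing. A position is covered with probability at most $\sum_j8^{-j}=1/7$. The active intervals which contain it have mean total length $\sum_j2^{-j}=1$.

Run any rule which reads exactly $n$ bits. Call a reading \emph{fresh} if its position is not in an interval already disclosed as active. After each fresh reading, disclose the state of all intervals which contain that position. Given everything read and disclosed, the remaining intervals and the fair bits at unread positions keep their original distribution. Hence a fresh bit equals 1 with conditional probability in $[3/7,1/2]$, and its conditional entropy is at least $6/7$. The number of other readings is at most the total length of the disclosed active intervals, whose mean is at most the mean number of fresh readings. So on average at least $n/2$ readings are fresh. Therefore $H(\sigma(x))\ge3n/7$ and $e_\infty\le4/7$.

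Next, if $2n\le4^j<8n$, at least $n$ intervals of length $4^j$ contain $[1,n]$. So $x_1=\dots=x_n=0$ with probability at least $cn^{-3/2}$, for a constant $c>0$. Assign to each $n$ a group of $J_n=\lceil\sqrt n\,\rceil$ stretches of $n$ consecutive positions. List all the stretches, and let $B_i$ be the event that the $i$-th one contains only zeros. Then $\sum_i\nu(B_i)=\infty$. By mixing, we can place the stretches one after another so far apart that
\[
\nu(B_i\cap B_l)\le(1+2^{-l})\,\nu(B_i)\,\nu(B_l)\qquad\text{for all }i<l .
\]
By the Kochen--Stone lemma \cite{KoS}, infinitely many $B_i$ occur with probability at least
\[
\limsup_{M\to\infty}\ \Bigl(\sum_{i\le M}\nu(B_i)\Bigr)^2\Big/\sum_{i,l\le M}\nu(B_i\cap B_l)=1 .
\]

Let $\sigma_n$ go through the stretches of the $n$-th group, reading each from the left up to its first 1. It stops when it has read $n$ bits or has used all its stretches. Let $\tau_n$ be the number of zeros read. If one of these stretches contains only zeros, then $\tau_n\ge n-J_n$, and so
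\[
\pi_n\le2^{-n}\sum_{i\le J_n}\binom ni=2^{-n+o(n)} .
\]
With probability 1 this happens for infinitely many $n$, so $\limsup\gamma_n=1$. \qed

\end{document}
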